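# The Batch Size Needed for Mutual Information Regularized Assignment: A Three-Regime Minimax Law

Claude

*Autonomous unpublished manuscript*

## Abstract

MIRA (Lee et al., 2022) assigns pseudo-labels over $K$ clusters by solving a mutual information regularized problem on a mini-batch of size $B$. This paper determines how close these labels are to those of the full data, and how much closer any other rule could get. We use the mean $\ell_1$ error for i.i.d. batches, in the worst case over model outputs. Let $\beta\in[1/2,1)$ be the trade-off coefficient and $\kappa=\beta/(1-\beta)$. For $\kappa\le K^2$, up to factors logarithmic in $\kappa$, MIRA and the best rule obey the same law. The error is constant until $B=\kappa K$. It is then $\sqrt{\kappa K/B}$ until $B=\kappa^2K$, then $\kappa^{3/2}K/B$ until $B=\kappa^{5/2}K$, and $\kappa^{1/4}\sqrt{K/B}$ afterwards. The bounds are non-asymptotic, have absolute constants, and have counterparts for $\kappa>K^2$. Consequently, for target errors below an absolute constant, no rule can reduce MIRA's worst-case batch size by more than a factor $O(\log^{3/2}(e\kappa))$.

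## 1 Introduction

Clustering-based representation learning trains a network to predict labels computed from its own outputs. To keep the clusters in use, the labeling step looks at how the data are spread over them. SeLa [1] and SwAV [2] require an even spread. MIRA, proposed by Lee et al. [3], instead rewards the mutual information between labels and data with a weight $\beta$.

The spread over clusters belongs to the whole dataset, but online methods estimate it from one mini-batch. The label of an image therefore depends on the images drawn with it. In the experiments of [3], reducing the batch from 4096 to 512 costs MIRA 1.1 points of accuracy and SwAV 4.2 points. The authors suggest that the size of the batch relative to the number of clusters is responsible. Their theory shows that the mini-batch problem can be solved, but does not compare its solution with the full-data solution.

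We make this comparison and ask whether a better use of the batch is possible, for example by smoothing or debiasing the marginal. For fixed $\beta\in[1/2,1)$, the optimal worst-case error has order $\min\{1,\sqrt{K/B}\}$, and MIRA attains it. The dependence on $\beta$ is less expected. With $\kappa=\beta/(1-\beta)$, convexity gives a factor $\kappa^{1/2}$, while a sharp analysis of the linearized problem gives $\kappa^{1/4}$. Each is correct in its own range of batch sizes. Between the two ranges, the $\ell_1$ error falls like $1/B$.

Our contributions, for $\beta\in[1/2,1)$ and worst-case model outputs, are the following.

- We bound the error of MIRA for all $K$ and $B$, with no dependence on the range of the logits or on the smallest cluster mass.
- We prove a lower bound for every labeling rule. It matches the upper bound up to factors logarithmic in $\min\{\sqrt\kappa,K\}$, and up to absolute constants for large batches.
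- For $B\le\kappa^2K$, we determine the error of MIRA up to absolute constants. When $\kappa$, $K$ and $B/K$ exceed an absolute constant, the same order of error remains after averaging the labels over batches.

## 2 Related works

**Statistics of entropic transport.** The MIRA problem is entropic optimal transport with one marginal relaxed by a KL penalty [4]. Mini-batch versions of such problems are studied in [5]. For balanced transport, Rigollet and Stromme [6] prove parametric rates with constants exponential in the inverse regularization. Pooladian, Divol and Niles-Weed [7] obtain polynomial dependence for a discrete target. They assume a source density bounded above and below on a convex set, and their constants depend on the number of atoms. Recent work treats sub-Gaussian sources [8], joint minimax rates in sample size and regularization [9], and asymptotics of expected batch plans [10]. To our knowledge, the joint dependence on the number of clusters, the sample size and the marginal penalty has not been determined.

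**Stability of assignments.** Bansil and Kitagawa [11] show that an $\ell_1$ perturbation $\varrho$ of the target masses changes $K$ transport cells by $O(K\varrho)$. They use an acyclic flow, and give a path on which this order is attained. Our $O(K\varrho)$ bound is the entropic version of their argument, and our examples also contain paths. We additionally determine how far the flow travels under a finite penalty, and when sampling noise can drive it. Our first stability bound is a $\chi^2$ argument in the spirit of [7].

**Nonsmooth functionals.** One of our lower bounds embeds the estimation of an $\ell_1$ norm into pseudo-labeling. The use of moment-matched priors for this task is due to Lepski, Nemirovski and Spokoiny [12] and Cai and Low [13]. See [14] for discrete distributions. We prove the version that we need.

## 3 Method

We first write mini-batch pseudo-labeling as an estimation problem (Sec. 3.1). We then state the results (Sec. 3.2) and explain the three regimes (Sec. 3.3).

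Throughout, $K\ge2$, $B\ge1$ and $\beta\in[1/2,1)$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only, and

$$
\kappa=\frac{\beta}{1-\beta},\qquad \sigma=\sqrt{K/B},\qquad \Lambda=\min\{\sqrt\kappa,K\},\qquad \lambda=\log(e\Lambda).
$$

### 3.1 Mini-batch pseudo-labeling as estimation

We represent a model probability $p$ by its score $s=(\log p)/(1-\beta)\in\mathbb R^K$. Adding a constant to all coordinates of $s$ does not change the probability it represents. A *population* $\nu$ is a compactly supported distribution of scores. Its MIRA labels $w_\nu(s)$ minimize

$$
\mathbb E_\nu\,\mathrm{KL}(w(s)\,\|\,p)-\beta\big[H(\mathbb E_\nu w)-\mathbb E_\nu H(w)\big]. \tag{1}
$$

Up to scaling and a constant, (1) equals $\mathbb E_\nu[-H(w)-\langle w,s\rangle]+\kappa\,\mathrm{KL}(\mathbb E_\nu w\,\|\,\mathrm{uniform})$. Thus $\kappa$ measures how strongly equipartition is enforced.

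Put $w(s,\theta)=\mathrm{softmax}(s+\theta)$ and $m(\theta)_j=e^{-\theta_j/\kappa}$. The optimality condition of the convex problem (1), as in [3, Proposition 1], is

$$
w_\nu(s)=w(s,\theta_\nu),\qquad \mathbb E_\nu w(s,\theta_\nu)=m(\theta_\nu). \tag{2}
$$

The vector $\theta_\nu$ exists and is unique, since it minimizes the strictly convex, coercive function

$$
\Phi_\nu(\theta)=\mathbb E_\nu\log\sum_je^{s_j+\theta_j}+\kappa\sum_je^{-\theta_j/\kappa}.
$$

Draw $s_1,\dots,s_B$ independently from a population $\mu$. A *labeling rule* is any possibly randomized map from this batch to labels $\psi_1,\dots,\psi_B$. Its error is

$$
\mathbb E\,\frac1B\sum_{i=1}^B\|\psi_i-w_\mu(s_i)\|_1 .
$$

This is also the $\ell_1$ error in the gradient of the cross-entropy loss with respect to the softmax inputs. MIRA is the rule $\hat w_i=w_{\hat\mu}(s_i)$, where $\hat\mu$ is the empirical distribution.

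Let $R_{\rm MIRA}$ be the supremum over $\mu$ of the error of MIRA. Let $R^*\le R_{\rm MIRA}$ be the infimum of the same supremum over all rules.

### 3.2 Main results

**Proposition 1 (upper bound).** *For all $K\ge2$, $B\ge1$ and $\beta\in[1/2,1)$,*

$$
R_{\rm MIRA}\lesssim\min\Big\{1,\ \Lambda\sigma,\ \sqrt\Lambda\,\sigma+\sqrt\lambda\,\Lambda\kappa\sigma^2\Big\}.
$$

**Proposition 2 (lower bound for every rule).** *For the same parameters,*

$$
R^*\gtrsim\min\Big\{1,\ \sqrt\Lambda\,\sigma+\min\Big(\frac{\Lambda\sigma}{\sqrt\lambda},\ \frac{\Lambda\kappa\sigma^2}{\lambda}\Big)\Big\}.
$$

For $\kappa\le K^2$, these bounds give the following law for both $R^*$ and $R_{\rm MIRA}$, up to powers of $\lambda$.

| Batch size | Worst-case error |
|---|---|
| $B\le\kappa K$ | $1$ |
| $\kappa K\le B\le\kappa^2K$ | $\kappa^{1/2}\sqrt{K/B}$ |
| $\kappa^2K\le B\le\kappa^{5/2}K$ | $\kappa^{3/2}K/B$ |
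| $B\ge\kappa^{5/2}K$ | $\kappa^{1/4}\sqrt{K/B}$ |

For $B\ge\lambda\Lambda\kappa^2K$ no logarithm is lost, and $R^*\asymp R_{\rm MIRA}\asymp\sqrt\Lambda\,\sigma$. For MIRA, the logarithm can also be removed at smaller batch sizes.

**Proposition 3 (exact order and bias).** *If $\beta\in[1/2,1)$ and $B\le\kappa^2K$, then $R_{\rm MIRA}\asymp\min\{1,\Lambda\sigma\}$. If in addition $\Lambda$ and $B/K$ exceed a suitable absolute constant, then some population satisfies*

$$
\mathbb E\,\big\|\mathbb E[\hat w_1\mid s_1]-w_\mu(s_1)\big\|_1\gtrsim\min\{1,\Lambda\sigma\}.
$$

The training loss is linear in the labels, so the expected gradient depends on this conditional mean. Averaging over many batches does not remove its error.

**Corollary 1.** *There are absolute constants $c,C>0$ such that the following holds for $\beta\in[1/2,1)$. If some rule has worst-case error at most $\eta<c$ at batch size $B$, then MIRA has worst-case error at most $\eta$ at every batch size of at least $C\lambda^{3/2}B$.*

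*Proof.* Let $a$ be the inner minimum in Proposition 2. For small $c$, that proposition gives $\sqrt\Lambda\sigma+a\lesssim\eta$. Replace $\sigma^2$ by $\sigma^2/(C\lambda^{3/2})$ in Proposition 1. Depending on which term attains $a$, the second or the third bound there is at most $(\sqrt\Lambda\sigma+a)/\sqrt C$. ∎

At the value $\beta=2/3$ used in [3], the batch size can therefore be improved by at most a constant factor.

### 3.3 Proof strategy

A batch overfills some clusters and underfills others, by a total mass of about $\sigma$. MIRA moves label mass between clusters to compensate. A cluster may also absorb a surplus by changing its marginal, so a surplus travels for about $\Lambda$ steps. Each step changes some labels.

**Large batches.** The response is nearly linear, so surpluses and deficits partly cancel along the way. An estimate for electrical networks (Lemma 2) shows that this reduces the factor $\Lambda$ to $\sqrt\Lambda$ for every population.

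**Small batches.** A relative fluctuation $\alpha$ of a cluster can shift its coordinate of $\theta$ by $\kappa\alpha$. When $\kappa\alpha$ is large, a nearly one-hot label acts as a one-way valve. We build a population in which these valves send all surpluses to one end of a path and fill all deficits from the other end (Lemma 4). Nothing cancels, and the error is about $\Lambda\sigma$.

**Intermediate batches.** When $B>\kappa^2K$, clusters of mass $1/K$ fluctuate too little to open a valve. Clusters of mass about $\kappa^2/B$ still do. Their total fluctuation is $\kappa K/B$, which gives the error $\Lambda\kappa\sigma^2$.

Complete proofs are in the Appendix.

## 4 Discussion

**Conclusion.** For $\beta\in[1/2,1)$, solving the MIRA problem on the batch is a nearly minimax way to estimate the full-data labels. For $\kappa\le K^2$, reaching a small constant error takes a batch of order $K/(1-\beta)$. Other rules can save at most a logarithmic factor there.

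**Limitation.** We do not close the logarithmic gap between Propositions 1 and 2, and we do not know whether some rule gains an unbounded factor over MIRA. The lower bounds allow arbitrarily large logit ranges, so a particular network may be easier. We assume a fixed model, independent samples and an exact solution of the batch problem. The results concern labels and make no claim about downstream accuracy.

## A Appendix

For a vector $x$ and a set $S$, write $x(S)=\sum_{j\in S}x_j$.

Our examples use *sparse populations*. These have finitely many score vectors, called *types*, whose entries may be $-\infty$. Each type must have a finite entry, and each cluster must have a finite score in some type of positive mass. Then $\Phi_\nu$ is still strictly convex and coercive, and (2) still solves (1).

Replacing $-\infty$ by $-T$ gives an ordinary population. As $T\to\infty$, the convex functions $\Phi$ converge pointwise to a function with a unique minimizer. Hence their minimizers converge, and so do the labels.

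### A.1 Stability of the labels

**Lemma 1.** *Let $\nu$ be an ordinary or sparse population and let $\theta\in\mathbb R^K$. Put*

$$
r=\mathbb E_\nu w(s,\theta)-m(\theta),\quad \varrho=\|r\|_1,\quad \delta=\theta_\nu-\theta,\quad d=\mathbb E_\nu\|w_\nu(s)-w(s,\theta)\|_1 .
$$

*(a) $d^2\le\kappa\sum_jr_j^2/m(\theta)_j$.*

*(b) For $S=\{j:\delta_j>z\}$, the quantity $(w_\nu(s)-w(s,\theta))(S)$ is nonnegative for every $s$. Its mean is at most $\max\{\|r_+\|_1,\|r_-\|_1\}$.*

*(c) $d\le2K\varrho$. Also, for $y\in(0,1]$ and $\tau=\log(e\kappa/y)$, we have $d\lesssim(\sqrt{\kappa\tau}+\tau)\varrho+y$.*

*Proof.* Write $w^0,m^0$ for the values at $\theta$, and $w^1,m^1$ for those at $\theta_\nu$. Then $w^1\propto w^0e^{\delta}$ and $m^1=m^0e^{-\delta/\kappa}$.

(a) Let $a=m^0+r=\mathbb E w^0\ge0$. Pinsker's inequality, applied to the symmetrized KL divergence, gives

$$
d^2\le\mathbb E\langle w^1-w^0,\delta\rangle=\kappa\sum_j(a_j-m^1_j)\log(m^1_j/m^0_j).
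$$

A summand is positive only if $m_j^1$ lies between $m_j^0$ and $a_j$. If $m^0_j<m^1_j<a_j$, it is at most $r_j^2/m_j^0$ by $\log x\le x-1$. If $a_j<m_j^1<m_j^0$, it is at most $(1-a_j/m_j^1)(m_j^0-m_j^1)\le r_j^2/m_j^0$.

(b) Nonnegativity holds because $w^1_j/w^0_j$ increases with $\delta_j$. From $\mathbb E(w^1-w^0)=m^1-m^0-r$ we obtain

$$
\mathbb E(w^1-w^0)(S)+\sum_{j\in S}|m_j^1-m_j^0|=-r(S)\qquad(z\ge0),
$$

$$
\mathbb E(w^1-w^0)(S)+\sum_{j\notin S}|m_j^1-m_j^0|=r(S^c)\qquad(z\le0).
$$

These identities prove (b).

(c) Adding the two identities at $z=0$ gives $\|m^1-m^0\|_1\le\varrho$. Since $|e^x-1|\ge\frac12\min(1,|x|)$,

$$
\sum_jm_j^1\min(1,|\delta_j|/\kappa)\le2\varrho. \tag{3}
$$

For $\delta_j>\delta_k$, define the flow

$$
\varphi_{jk}=\mathbb E[w^1_jw^0_k-w^1_kw^0_j]=\mathbb E[w_j^1w_k^0]\,(1-e^{\delta_k-\delta_j}).
$$

Its integrand is nonnegative, and $\varphi_{jk}\le\mathbb E[w_j^1w_k^0]\min(1,\delta_j-\delta_k)$. The identity $w_j^1-w_j^0=\sum_k(w^1_jw^0_k-w^1_kw^0_j)$ gives $d\le2\sum\varphi_{jk}$.

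Say that $z$ separates $(j,k)$ if $\delta_k\le z<\delta_j$. The pairs separated by $z$ carry total flow $\mathbb E(w^1-w^0)(S)\le\varrho$. At most $K$ thresholds separate all pairs, so $d\le2K\varrho$.

Next let $h=\min(1,\sqrt{\tau/\kappa})$, and use the thresholds $\pm y(1+h)^i$ for $0\le i\le\lceil2\log(\kappa/y)/h\rceil$. There are at most $4\tau/h$ of them, and the largest is at least $\kappa$. Fix $j$ and consider the unseparated pairs $(j,k)$.

- If $|\delta_j|\ge\kappa$, their total flow is at most $m_j^1$.
- Otherwise they satisfy $\delta_j-\delta_k\le2y+h|\delta_j|$, so their total flow is at most $m_j^1(2y+h|\delta_j|)$.

By (3), $\sum\varphi_{jk}\le(4\tau/h+2+2h\kappa)\varrho+2y$. This proves the claim. ∎

### A.2 The linear response

Fix an ordinary population $\mu$, and write $w=w_\mu(s)$ and $u=\mathbb E_\mu w$. Define

$$
V(w)=\operatorname{diag}(w)-ww^\top,\qquad Q=\mathbb E_\mu V(w),\qquad D=\operatorname{diag}(u),\qquad G=(Q+D/\kappa)^{-1}.
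$$

For a pair $e=(a,b)$ with $a<b$, let $c_e=\mathbb E_\mu w_aw_b$ and $\nabla_ex=x_a-x_b$. Then $x^\top Qx=\sum_ec_e(\nabla_ex)^2$ and $\sum_ec_e\le1$.

The matrix $G^{-1}$ is strictly diagonally dominant with nonpositive off-diagonal entries, so $G$ is entrywise nonnegative. It is symmetric, with $Gu=\kappa\mathbf 1$ and $G\preceq\kappa D^{-1}$. Let $g_j$ be its $j$-th column.

**Lemma 2.** $\displaystyle\sum_ec_e\Big(\sum_ju_j(\nabla_eg_j)^2\Big)^{1/2}\le2\sqrt{K\Lambda}$.

*Proof.* For $z\ge0$, split $g_j$ into $g_j^-=\min(g_j,z)$ and $g_j^+=(g_j-z)_+$. By the triangle inequality, we may bound their contributions separately.

*Lower part.* Pairing $G^{-1}g_j=\mathbf e_j$ with $g_j^-$ gives

$$
\sum_ec_e(\nabla_eg_j^-)^2\le(g_j^-)^\top Qg_j\le z.
$$

By Cauchy–Schwarz, the lower part contributes at most $\sqrt z$.

*Upper part.* Let $n_j$ be the number of entries of $g_j$ above $z$, and order the clusters by decreasing $g_j$. Sum the equation $G^{-1}g_j=\mathbf e_j$ over an initial segment. This shows that the sum of $c_e|\nabla_eg_j|$ over the pairs leaving the segment is at most $1$. Each pair with $\nabla_eg_j^+\ne0$ leaves one of the first $n_j$ segments. Hence

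$$
\sum_ec_e|\nabla_eg_j^+|\le n_j,\qquad \sum_ju_jn_j\le\min\{K,K\kappa/z\},
$$

where the second bound uses $Gu=\kappa\mathbf1$.

For $e=(a,b)$, put $v=G(\mathbf e_a-\mathbf e_b)$ and $\rho_e=v_a-v_b$. Since $u^\top v=0$ and $v\neq0$, the vector $v$ has a positive maximum. At that coordinate $G^{-1}v$ is positive, so the coordinate is $a$. Likewise, $v$ has a negative minimum at $b$. Thus

$$
|\nabla_eg_j^+|\le|\nabla_eg_j|=|v_j|\le\rho_e.
$$

As in Foster's identity for effective resistances, $\sum_ec_e\rho_e=\operatorname{tr}(GQ)\le K$. The upper part therefore contributes at most

$$
\sum_e(c_e\rho_e)^{1/2}\Big(c_e\sum_ju_j|\nabla_eg_j^+|\Big)^{1/2}\le\big(K\min\{K,K\kappa/z\}\big)^{1/2}.
$$

The choice $z=0$ gives the total bound $K$. The choice $z=K\sqrt\kappa$ gives $2\sqrt K\kappa^{1/4}$. ∎

### A.3 Proof of Proposition 1

The error is at most $2$, so assume $\sigma\le1$. Put

$$
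w_i=w_\mu(s_i),\qquad \xi=\frac1B\sum_iw_i-u,\qquad q(x)=\sum_jx_j^2/u_j.
$$

Then $\mathbb Eq(\xi)\le\sigma^2$ and $\|\xi\|_1^2\le q(\xi)$. Apply Lemma 1 with $\nu=\hat\mu$ and $\theta=\theta_\mu$, so that $r=\xi$. Parts (a) and (c) bound the error by $\sqrt\kappa\sigma$ and by $2K\sigma$. It remains to prove the third bound.

Let $U=\sqrt\lambda\Lambda\kappa\sigma^2+\sigma$. For possibly random $\nu$ and $\theta$, Lemma 1(c) implies

$$
\mathbb E\varrho\lesssim\kappa\sigma^2\quad\Longrightarrow\quad\mathbb Ed\lesssim U. \tag{4}
$$

Indeed, if $K\le\sqrt\kappa$, use $d\le2K\varrho$. Otherwise take $y=\sigma$. For $\sigma\ge\kappa^{-2}$ we have $\tau\le6\lambda\le6\kappa$, which gives (4). For $\sigma<\kappa^{-2}$ we have $\kappa\sigma^2(\sqrt{\kappa\tau}+\tau)\lesssim\sigma^{5/4}\log(e/\sigma)\lesssim\sigma$.

**Step 1: a clipped linear solution.** If $|x_j|\le u_j/\kappa$ for all $j$ and $\delta=-Gx$, then

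$$
\|\delta\|_\infty\le1,\qquad \delta^\top Q\delta+\delta^\top D\delta/\kappa=x^\top Gx\le\kappa q(x). \tag{5}
$$

For $\|\delta\|_\infty\le1$, Taylor expansion gives

$$
\begin{aligned}
\|w(s,\theta_\mu+\delta)-w-V(w)\delta\|_1&\lesssim\delta^\top V(w)\delta,\\
\|m(\theta_\mu+\delta)-u+D\delta/\kappa\|_1&\le\delta^\top D\delta/\kappa^2.
\end{aligned} \tag{6}
$$

For the first estimate, subtract $\langle w,\delta\rangle$ from $\delta$. Then $e^{\delta_j}=1+\delta_j+O(\delta_j^2)$, and the normalizer $\sum_jw_je^{\delta_j}$ lies between $1$ and $1+O(\delta^\top V(w)\delta)$.

Let $\xi'$ be $\xi$ with coordinate $j$ clipped to $[-u_j/\kappa,u_j/\kappa]$. From now on, $\delta=-G\xi'$. We have $q(\xi')\le q(\xi)$ and $\|\xi-\xi'\|_1\le\kappa q(\xi)$.

**Step 2: its residual is small.** Let $\hat Q=\frac1B\sum_iV(w_i)$, and define

$$
\|x\|_*=(x^\top Dx)^{1/2}+\sigma\|x\|_\infty,\qquad\Gamma=\sup_{\|x\|_*\le1}\|(\hat Q-Q)x\|_1.
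$$

For $\|x\|_*\le1$ and $\omega\in\{\pm1\}^K$, the covariance $\omega^\top V(w)x$ has absolute value at most $(\sum_jw_jx_j^2)^{1/2}$. So it is bounded by $1/\sigma$ and has second moment at most $1$.

The unit ball of $\|\cdot\|_*$ has a $\frac12$-net with at most $5^K$ points. Bernstein's inequality and a union bound over the net and the sign vectors give $\Pr(\Gamma>8\sigma t)\le(10e^{-t})^K$ for $t\ge1$. Hence $\mathbb E\Gamma^2\lesssim\sigma^2$.

By (5), $\|\delta\|_*\le\kappa\sqrt{q(\xi)}+\sigma$. Cauchy–Schwarz now gives

$$
\mathbb E\|(\hat Q-Q)\delta\|_1\lesssim\kappa\sigma^2,\qquad\text{and hence}\qquad \mathbb E\,\delta^\top\hat Q\delta\lesssim\kappa\sigma^2 .
$$

The residual of $\theta_\mu+\delta$ under $\hat\mu$ equals $(\xi-\xi')+(\hat Q-Q)\delta$ plus the remainders in (6). Its expected $\ell_1$ norm is therefore $O(\kappa\sigma^2)$. By (4), (6) and exchangeability, the error of MIRA is at most

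$$
\mathbb E\|V(w_1)\delta\|_1+O(U). \tag{7}
$$

**Step 3: decoupling.** Define the seminorm $N(x)=\mathbb E_\mu\|V(w)x\|_1$. It satisfies $N(x)\le2\sum_ec_e|\nabla_ex|$.

Replace $s_1$ by an independent copy with label $\tilde w_1$, and let $\tilde\delta$ be the resulting vector. It is independent of $s_1$ and has the law of $\delta$. Entrywise, $|\delta-\tilde\delta|\le G(w_1+\tilde w_1)/B$. Since $\|V(w)x\|_1\le2\langle w,|x|\rangle$,

$$
\mathbb E\|V(w_1)\delta\|_1\le\mathbb EN(\delta)+\frac2B\,\mathbb E\,w_1^\top G(w_1+\tilde w_1)\le\mathbb EN(\delta)+4\kappa\sigma^2. \tag{8}
$$

**Step 4: mean and fluctuation.** Let $\bar x=\mathbb E\xi'$ and $\bar\delta=-G\bar x$. Since $\mathbb E\xi=0$, we have $\|\bar x\|_1\le\kappa\sigma^2$. Also $q(\bar x)\le\sigma^2$. By (5) and (6), the residual of $\theta_\mu+\bar\delta$ under $\mu$ has norm $O(\kappa\sigma^2)$. Then (4) and (6) give $N(\bar\delta)\lesssim U$.

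For a fixed vector $v$, replacing sample $i$ changes $\langle v,\xi'\rangle$ by at most $\langle|v|,w_i+\tilde w_i\rangle/B$. The Efron–Stein inequality yields $\operatorname{Var}\langle v,\xi'\rangle\le\frac2B\sum_ju_jv_j^2$. Take $v_j=\nabla_eg_j$ and apply Lemma 2:

$$
\mathbb EN(\delta-\bar\delta)\le2\sqrt{2/B}\cdot2\sqrt{K\Lambda}\lesssim\sqrt\Lambda\,\sigma .
$$

Together with (7) and (8), this proves Proposition 1. ∎

### A.4 Constructions for the lower bounds

Consider a finite set of types and a finitely supported prior on sparse populations $\nu$ over these types. An estimator sees $B$ samples from $\nu$ and outputs a label $\phi_t$ for every type. Its loss is $\sum_t\nu(t)\|\phi_t-w_\nu(t)\|_1$. Let $\mathcal B(K,B)$ be the supremum of the Bayes risk over all such priors. It is nonincreasing in $B$.

We have $R^*\ge\mathcal B(K,B)$. Indeed, given a rule $\psi$, let $\phi_t$ be the average over $i$ of the label $\psi_i$ obtained after replacing sample $i$ by $t$. By convexity, the expected loss of $\phi$ is at most the error of $\psi$. The limit $T\to\infty$ extends this comparison to sparse populations.

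**Lemma 3 (direct sums).** *For $2\le K'\le K$, we have $\mathcal B(K,B)\ge\frac14\mathcal B(K',\lceil2BK'/K\rceil)$.*

*Proof.* Place $\lfloor K/K'\rfloor$ independent draws from a prior on disjoint blocks of $K'$ clusters, and give each block mass $K'/K$. Give each remaining cluster its own type of mass $1/K$. Equation (2) splits over blocks, and scaling the mass of a block only shifts $\theta$ by a constant there. So each block keeps its labels.

With probability at least $1/2$, a given block receives at most $2BK'/K$ samples. This count and the samples outside the block are independent of the block's population. Finally, the blocks have total mass at least $1/2$. ∎

**The valve population.** Fix $\varepsilon=10^{-5}$. Take an integer $1\le L\le K/2-1$, a mass $0<b\le1/(2K)$ and a number $\alpha\in(0,1]$. The clusters are a path $v_0,\dots,v_L$ and $n=K-L-1\ge K/2$ *sources*. Put

$$
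f=\alpha nb,\qquad\iota=\varepsilon f,\qquad\gamma=\frac{1-nb}{L+1}\ge\frac1{4L}.
$$

Define a table $x$ of joint masses of types and clusters, with all unlisted entries zero.

| Type | Entries |
|---|---|
| source type $j$, $1\le j\le n$ | $b-\iota/n$ on source $j$; $\iota/n$ on $v_0$ |
| start | $\gamma/2-\iota$ on $v_0$ |
| link $\ell$, $1\le\ell\le L$ | $\gamma/2$ on $v_{\ell-1}$; $\gamma/2$ on $v_\ell$ |
| return | $\gamma/2$ on $v_L$; $\iota/n$ on each source |

The listed entries are positive under condition (9) below. The column sums $u$ equal $b$ on sources and $\gamma$ on the path. Let $\mu(t)$ be the row sums and $w(t)$ the normalized rows. Give type $t$ the score $\log w(t)+\kappa\log u$. Then $\theta_\mu=-\kappa\log u$ solves (2), so $w_\mu=w$.

For another distribution $\nu=\mu+\Delta$ on these types, write $\Delta_j$ for the change at source type $j$, and put

$$
F=\sum_j(\Delta_j)_+,\qquad Z=\sum_{t\text{ not a source type}}|\Delta_t|,\qquad X_\ell=\nu(\ell)\big(w_\nu(\ell)_{v_\ell}-\tfrac12\big).
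$$

The next lemma says that the total surplus $F$ passes through every link.

**Lemma 4.** *There is an absolute constant $A\ge2$ with the following property. Suppose that*

$$
AL^2\le\kappa,\qquad ALf\le1,\qquad A/\kappa\le\alpha\le1, \tag{9}
$$

*and that*

$$
n\sum_j\Delta_j^2\le f^2,\qquad Z\le\varepsilon f. \tag{10}
$$

*Then $|X_\ell-F|\le3\varepsilon f$ for every link $\ell$.*

*Proof.* Implied constants in this proof do not depend on $A$. By (10), $\|\Delta\|_1\le2f$. For large $A$, the links and the return type have $\nu$-mass at least $\gamma/4$, so $\nu$ is a sparse population. Let $\delta=\theta_\nu-\theta_\mu$ and $\hat u=m(\theta_\nu)$.

*Step 1: upper bound on the flow.* The residual of $\theta_\mu$ under $\nu$ is $\sum_t\Delta_tw(t)$. It sums to zero and has norm at most $\|\Delta\|_1$. The total variation distance between $w_\nu(t)$ and $w_\mu(t)$ is attained on a superlevel set of $\delta$. Lemma 1(b) thus gives

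$$
\nu(t)\,|w_\nu(t)_k-w_\mu(t)_k|\le\tfrac12\|\Delta\|_1\quad\text{for all }t,k. \tag{11}
$$

This argument applies to any two populations on the same finite set of types. Here it gives $X_\ell\le F+Z$ and $|X_\ell|\le f$.

Since $X_\ell=\frac12\nu(\ell)\tanh\big((\delta_{v_\ell}-\delta_{v_{\ell-1}})/2\big)$ and $Lf\le1/A$, we get $|\delta_{v_\ell}-\delta_{v_{\ell-1}}|\lesssim Lf$. The path marginals $\gamma e^{-\delta_{v_\ell}/\kappa}$ therefore agree within a factor $1+O(L^2f/\kappa)=1+O(f/A)$.

Let $E=\sum_{\text{sources }j}|\hat u_j-b|$. The total mass of the path changes by at most $E$. Comparing each path marginal with their average gives

$$
\|\hat u-u\|_1\le2E+O(f/A). \tag{12}
$$

*Step 2: the marginals barely move.* Substitute $\log w(t)=s_t-\kappa\log u$ into (1). For labels $w'$, the objective of $\nu$ divided by $1-\beta$ becomes, up to an additive constant,

$$
\mathbb E_\nu\mathrm{KL}(w'\|w)+\kappa\,\mathrm{KL}(\mathbb E_\nu w'\|u). \tag{13}
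$$

We construct a table $x'$ with row sums $\nu$ and column sums $u$. If $\Delta_j\ge0$, add $\Delta_j$ to entry $(j,v_0)$. If $\Delta_j<0$, multiply row $j$ by $\nu(j)/b$, and add the mass lost by column $j$ to entry $(\text{return},j)$. For each $j$, this changes at most three entries by at most $|\Delta_j|$ each, and these entries were at least $\iota/n$. All source rows and source columns are now correct.

The remaining $2L+2$ entries form the chain: start, $v_0$, link $1$, $v_1$, …, $v_L$, return. Adjust them in this order to correct each successive row or column. The last row is then correct because the total mass is $1$. Each adjustment is at most $\|\Delta\|_1\le2f$ in absolute value. These entries were at least $\gamma/4\ge1/(16L)$, so they stay nonnegative. Consequently

$$
\mathrm{KL}(x'\|x)\le\chi^2(x'\|x)\le\frac{3n}{\iota}\sum_j\Delta_j^2+(2L+2)\cdot16L\cdot4f^2\lesssim f+L^2f^2 .
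$$

At the normalized rows of $x'$, the value of (13) is $\mathrm{KL}(x'\|x)-\mathrm{KL}(\nu\|\mu)$. Optimality of $w_\nu$ implies

$$
\mathcal H^2:=\sum_k(\sqrt{\hat u_k}-\sqrt{u_k})^2\le\mathrm{KL}(\hat u\|u)\lesssim(f+L^2f^2)/\kappa .
$$

By (9), $\mathcal H^2\lesssim f/A$ and $nb\,\mathcal H^2\lesssim f^2/A$. Cauchy–Schwarz gives $E\le2\sqrt{nb}\,\mathcal H+\mathcal H^2\lesssim f/\sqrt A$. For large $A$, (12) yields $\|\hat u-u\|_1\le\varepsilon f$.

*Step 3: lower bound on the flow.* Let $S$ consist of $v_0,\dots,v_{\ell-1}$ and the sources with $\Delta_j>0$. The corresponding source types, the start type and links $1,\dots,\ell-1$ put all their mass in $S$. Link $\ell$ puts mass $\nu(\ell)/2-X_\ell$ there. Adding these masses gives

$$
\hat u(S)\ge u(S)-\iota+F-Z-X_\ell .
$$

Hence $X_\ell\ge F-3\varepsilon f$. ∎

**Lemma 5 (moment matching).** *For each integer $J\ge1$, there are finitely supported laws $P_0,P_1$ on $[-1,1]$ whose first $J$ moments agree, and which satisfy*

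$$
\mathbb E_0h^2,\ \mathbb E_1h^2\le J^{-2},\qquad \mathbb E_1|h|-\mathbb E_0|h|\ge\frac1{120J}.
$$

*Proof.* Let $a_r\propto(J-|r|)_+$ be nonnegative with $\sum_ra_r^2=1$. The Jackson kernel $k(t)=|\sum_ra_re^{\mathrm irt}|^2$ has degree less than $2J$, mean $1$ and nonnegative Fourier coefficients. Since $\sum_r(J-|r|)_+^2=(2J^3+J)/3$, we have $k(0)\ge J$.

Let $N=4J$. Under $P_i$, choose $t$ among the points $2\pi(l+i/2)/N$, $0\le l<N$, with probability $k(t)/N$. Set $h=\pm|\sin(t/2)|$ with a uniform sign.

Both grids average trigonometric polynomials of degree less than $N$ exactly. As $h^2=(1-\cos t)/2$, the laws have total mass $1$ and their first $J$ moments agree. Also $\mathbb E_ih^2=\frac14\sum_r(a_r-a_{r-1})^2\le J^{-2}$.

The Fourier coefficients of $|\sin(t/2)|$ are $-2/(\pi(4r^2-1))$. For $g(t)=k(t)|\sin(t/2)|$, it follows that $\hat g(pN)<0$ for every integer $p\ne0$, and that $-\hat g(N)\ge2k(0)/(4\pi(6J)^2)$. Since $\mathbb E_i|h|=\sum_p(-1)^{ip}\hat g(pN)$,

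$$
\mathbb E_1|h|-\mathbb E_0|h|\ge-2\hat g(N)\ge\frac1{36\pi J}\ge\frac1{120J}.\qquad∎
$$

### A.5 Proof of Proposition 2

By monotonicity of $\mathcal B$, we may assume $B\ge K$. Apply Lemma 3 with $K'=\min\{K,\max(2,\lfloor\sqrt\kappa\rfloor)\}$. Then $K'\asymp\Lambda$ and $K'\le2\sqrt\kappa$, and $\sigma$ changes by a constant factor. It therefore suffices to prove, for $K\le2\sqrt\kappa$, that

$$
\mathcal B(K,B)\gtrsim\min\{1,K/\sqrt B\}, \tag{14}
$$

$$
\mathcal B(K,B)\gtrsim\min\Big\{1,\ \frac{K\sigma}{\sqrt{\log K}},\ \frac{K\kappa\sigma^2}{\log K}\Big\}. \tag{15}
$$

**Proof of (14).** For $1\le\ell<K$, take a link type of mass $1/(2K)$, with score $0$ on $\{\ell,\ell+1\}$ and $-\infty$ elsewhere. For each cluster $j$, take a pure type supported on $j$.

For $0\le\eta\le1/10$, define $\delta$ by

$$
\delta_{\ell+1}-\delta_\ell=\eta\min(\ell,K-\ell)/K,\qquad\sum_je^{-\delta_j/\kappa}=K.
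$$

Then $\min\delta\le0\le\max\delta$, so $|\delta_j|\le\eta K/4$ and $|\delta_j|/\kappa\le\eta/K$. Put $z_\ell=\frac12\tanh((\delta_{\ell+1}-\delta_\ell)/2)$ and $z_0=z_K=0$. Let $d_j\in\{1,2\}$ be the number of links at $j$. Give pure type $j$ the mass

$$
\pi_j(\eta)=\frac{e^{-\delta_j/\kappa}}K-\frac{d_j/2+z_{j-1}-z_j}{2K}.
$$

We have $\pi_j(0)\ge1/(2K)$. Since $|z_j-z_{j-1}|\le\eta/(4K)$, we also have $|\pi_j(\eta)-\pi_j(0)|\le3\eta/K^2$. So the masses are positive and, with the links, sum to $1$. Call this population $\nu_\eta$.

By construction, $\theta=\delta+\kappa\log K$ solves (2), and link $\ell$ has label $(\frac12-z_\ell,\frac12+z_\ell)$. Thus the losses of any estimate under $\nu_0$ and $\nu_\eta$ add up to at least $\sum_\ell z_\ell/K\gtrsim\eta$.

On the other hand, $\chi^2(\nu_\eta\|\nu_0)\le18\eta^2/K^2$. For $\eta=\frac1{10}\min\{1,K/\sqrt B\}$, Pinsker's inequality bounds the total variation between the two batch laws by $0.3$. The uniform prior on these two populations gives (14).

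**Proof of (15).** For bounded $K$, (15) follows from (14). So let $K$ exceed a large absolute constant. At $B=K^2$ the right side of (15) is $1$, so we may also assume $B\ge K^2$.

*Parameters.* Set

$$
J=\lceil2\log K\rceil,\quad b=\min\Big\{\frac1{2K},\frac{\kappa^2}{4A^2BJ}\Big\},\quad M=\sqrt{\frac J{50bB}},\quad\alpha=\frac{4M}J,
$$

$$
L=\Big\lfloor\min\Big\{\frac K2-1,\ \sqrt{\kappa/A},\ \frac1{A\alpha Kb}\Big\}\Big\rfloor .
$$

Since $B\ge K^2$ and $\kappa\ge K^2/4$, we have $bB\ge J$. Hence $M\le1$ and $\alpha\le1$. Also $\alpha=4/\sqrt{50bBJ}\ge A/\kappa$ and $\alpha Kb\le\sigma\le K^{-1/2}$. Therefore $L\ge1$, condition (9) holds, and

$$
f\asymp\min\{\sigma/\sqrt J,\ \kappa\sigma^2/J\},\qquad Lf\gtrsim\min\{1,Kf\}.
$$

It remains to show $\mathcal B(K,B)\gtrsim Lf$.

*The prior.* Choose $i\in\{0,1\}$ uniformly. Draw $h_1,\dots,h_{\lfloor n/2\rfloor}$ independently from the law $P_i$ of Lemma 5. Perturb the source types of the valve population by

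$$
\Delta_{2k-1}=-\Delta_{2k}=bMh_k,
$$

and leave all other masses unchanged. Then $Z=0$ and $F=bM\sum_k|h_k|$. Lemma 5 gives

$$
\mathbb E_i\,n\sum_j\Delta_j^2\le\frac{f^2}{16},\qquad\operatorname{Var}_iF\le\frac{f^2}{16n},\qquad\mathbb E_1F-\mathbb E_0F\ge\frac f{1440}.
$$

For large $K$, with probability at least $7/8$, both (10) and $|F-\mathbb E_iF|\le10^{-4}f$ hold.

*The batch does not reveal $i$.* Condition on the pair, or unpaired type, to which each sample belongs. This information is independent of $i$ and of the $h_k$. Given it and $i$, the observations in different pairs are independent.

A pair with $N$ samples yields signs $\omega\in\{\pm1\}^N$, with density $\mathbb E_i\prod_l(1+Mh\omega_l)$ relative to the uniform law. By Parseval's identity and moment matching, the squared total variation between its two laws is at most $\sum_{p>J}\binom NpM^{2p}$.

Since $N\sim\mathrm{Bin}(B,2b)$, the expectation of this sum is at most

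$$
\sum_{p>J}\Big(\frac{2ebBM^2}p\Big)^p\le\sum_{p>J}9^{-p}\le9^{-J}.
$$

Summing over pairs, the two batch laws have total variation at most $K3^{-J}\le1/K$. So every test for $i$ errs with probability at least $0.4$.

*From labels to a test.* Given an estimator $\phi$, let

$$
\hat F=\frac\gamma L\sum_{\ell=1}^L\big((\phi_\ell)_{v_\ell}-\tfrac12\big).
$$

Guess $i$ by comparing $\hat F$ with the midpoint of $\mathbb E_0F$ and $\mathbb E_1F$. With probability at least $0.4-1/8>1/4$, this test errs and the event of probability $7/8$ above occurs. In that case

$$
|\hat F-F|\ge f/2880-10^{-4}f\ge2\cdot10^{-4}f.
$$

By Lemma 4, the loss on the links is then at least $L(|\hat F-F|-3\varepsilon f)\ge10^{-4}Lf$. This proves (15) and Proposition 2. ∎

### A.6 Proof of Proposition 3

The upper bound is in Proposition 1. If $\Lambda$ or $B/K$ is bounded by an absolute constant, Proposition 2 gives the matching lower bound. Otherwise, by Jensen's inequality, it suffices to prove the statement about the bias.

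Use the valve population with

$$
b=\frac1{A^2K},\qquad\alpha=\frac{100}{\sqrt{bB}},\qquad L=\lfloor c\min\{\Lambda,1/\sigma\}\rfloor,
$$

and put $y=f/100=n\sqrt{b/B}\asymp\sigma$. The assumption $B\le\kappa^2K$ gives $\alpha\ge A/\kappa$. Choose $c$ small, and then require $\Lambda$ and $B/K$ to be large. This ensures (9), $1\le L\le K/2-1$ and $L+2\le\varepsilon^2n^2b$.

Let $\nu=\hat\mu=\mu+\Delta$. Since $\mathbb E\Delta_t^2\le\mu(t)/B$,

$$
\mathbb E\,n\sum_j\Delta_j^2\le y^2,\qquad\mathbb EZ^2\le\frac{L+2}B\le\varepsilon^2y^2,\qquad\mathbb E\|\Delta\|_1^2\le4y^2 .
$$

So the event $\mathcal E$ that (10) fails has probability at most $2\cdot10^{-4}$. By Cauchy–Schwarz, $\mathbb E[\|\Delta\|_1\mathbf 1_{\mathcal E}]\le0.03y$.

A centered binomial variable with variance $v\ge1$ has fourth moment at most $4v^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt v/2$. Applying this to each $B\Delta_j$ gives $\mathbb EF=\frac12\sum_j\mathbb E|\Delta_j|\ge y/5$.

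Now replace the scores $-\infty$ by $-T$. For the resulting ordinary population, define

$$
X_\ell^T=\hat\mu(\ell)\big(w_{\hat\mu}(\ell)-w_\mu(\ell)\big)_{v_\ell}.
$$

There are finitely many batches. Outside $\mathcal E$, we have $X_\ell^T\to X_\ell$ as $T\to\infty$, and Lemma 4 applies. On $\mathcal E$, (11) gives $|X_\ell^T-F|\le\|\Delta\|_1$. Hence, for large $T$,

$$
\mathbb EX_\ell^T\ge y/5-3\varepsilon f-0.03y-o(1)\ge y/10 .
$$

By exchangeability,

$$
\mathbb EX_\ell^T=\mu(\ell)\big(\mathbb E[\hat w_1\mid s_1\text{ is link }\ell]-w_\mu(\ell)\big)_{v_\ell}.
$$

Summing over the links shows that the bias is at least $Ly/10\gtrsim\min\{1,\Lambda\sigma\}$. ∎
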